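# JOINT DENSITY ESTIMATION FOR POISSON SAMPLED RANDOM FIELDS: A DIMENSION-FREE RATE FOR THE INTEGRATED ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_z:z\in R^d\}$ be a strictly stationary $[0,1]$-valued random field, observed at the atoms of an independent Poisson process in a regular domain of volume $n$. The intensity is unknown, bounded and bounded away from 0, and the maximal correlation between two $k$-point sets is integrable in their distance. Suppose that the $k$-point density $f(x:v)$, $k\ge2$, is Hölder of order $s$ in $x$ and of order $\beta$ in the lag $v$, which ranges over a cube in $R^D$, $D=(k-1)d$, on which the $k$ sites are distinct. For classes with a large enough defining constant, we show that the minimax $L^1$ error in $(x,v)$ has order $n^{-\gamma}$, where $1/\gamma=2+k/s+\min(D/\beta,2)$, up to a logarithmic factor when $\beta<D/2$. Thus the rate of kernel smoothing is optimal if and only if $\beta\ge D/2$. Below this threshold the exponent depends on neither $d$ nor $\beta$. At one prescribed interior point $(x,v)$, with known intensity, the kernel rate is optimal for every $\beta$.

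*2020 Mathematics Subject Classification:* Primary 62G07; Secondary 62M40, 62C20.
*Key words and phrases:* marked point process, random field, joint density, minimax rate, metric entropy.

## 1. Introduction

A random field measured at randomly scattered sites gives a marked point process $\sum_i\delta_{(z_i,X_{z_i})}$. Poisson sites, unlike a lattice, come close to every finite configuration, so they carry information on all the finite-dimensional distributions of a stationary field. This paper asks how accurately those distributions can be recovered.

Masry [10] for $d=1$ and Takahata [13] for general $d$ estimated the two-point density by smoothing over pairs of sites whose lag is near $v$. Lu and Tjøstheim [9] studied kernel estimators for other irregular designs. For $k$ points the lag has dimension $D=(k-1)d$. Band-widths $h$ in $x$ and $b$ in $v$ give variance $O((nh^kb^D)^{-1})$ and bias $O(h^s+b^\beta)$, and hence the rate

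$$n^{-\gamma_0},\qquad 1/\gamma_0=2+k/s+D/\beta. \tag{1.1}$$

For a general conditional density with a $D$-dimensional covariate, Li, Neykov and Balakrishnan [8] proved that (1.1) is the minimax $L^1$ rate (they take $\beta\le1$). To our knowledge, neither a faster rate nor a lower bound has been proved for the joint densities of a random field.

Under the mixing, sampling and smoothness conditions of Sections 3 and 5, we prove that the minimax exponent for the error integrated over $x$ and $v$ is given by

$$1/\gamma=2+k/s+\min(D/\beta,\,2). \tag{1.2}$$

The lag therefore never adds more than 2 to $1/\gamma$, however large $d$ is and however small $\beta>0$ is. For example, if $k=d=3$, $s=2$ and $\beta=1$, the exponent is $2/11$ instead of $2/19$. Our estimator does not use the intensity, which need only be measurable and bounded above and below, and its rate has no edge term. This answers the two difficulties raised at the end of [13]. We also prove that (1.1) is optimal at a single prescribed point, so the gain comes from treating all lags together.

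The reason for (1.2) is that few functions of the lag are $k$-point laws of stationary fields. Characterizing them is a difficult problem (see [4]), but we need only count them. For covariances, Hall and Patil [5] showed that imposing positive definiteness reduces the integrated error, and positivity of Fourier coefficients enters the minimax bounds of Nembe [11]. For $k=2$ and a fixed finite set of values, Bochner's theorem leads to the kind of dimension-free rate found by Barron [1]. This does not cover $k\ge3$, nor the growing number of values needed for densities.

Our entropy bound combines Maurey's sampling argument [12] with a Gaussian width estimate. A related width estimate follows from Boedihardjo's theorem on random tensors [2], but it has an extra power of the number of values, which would change the exponent. The estimator is a minimum distance estimator of Yatracos [15], in the conditional form of [8]. As in [13], we obtain independence by conditioning on the field. For the lower bound we construct stationary fields whose $k$-point densities fill out the entropy bound up to logarithms.

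## 2. Preliminaries

All random fields are jointly measurable and strictly stationary. Fix $d\ge1$, $k\ge2$ and $D=(k-1)d$. A *lag* is $v=(v_1,\dots,v_{k-1})\in R^D$. We put $v_k=0$ and

$$X(u:v)=(X_{u+v_1},\dots,X_{u+v_k}).$$

Fix a closed cube $\Lambda\subset R^D$ and an integer $A$ with $\Lambda\subset[-A,A]^D$. For $i\in Z^d$ put $Q_i=i+[0,1)^d$ and $Q_i^+=i+[-A,A+1)^d$.

Let $\rho_k(r)$ be the supremum of $|\mathrm{Corr}(\xi,\xi')|$ over square-integrable functions $\xi,\xi'$ of the values of the field on two sets of at most $k$ points, at distance at least $r$ from each other.

The data are the pairs $(z,X_z)$, where $z$ runs over the atoms in a domain $V$ of a Poisson process $N$ with mean measure $p(z)dz$, independent of the field. An estimator is a measurable function of the data.

For $s>0$, the $C^s$ norm of a function on a cube is the maximum of the sup norms of its derivatives of order less than $s$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of its derivatives of order $\lceil s\rceil-1$. We write $\mathcal N(T,t)$ for the least number of balls of radius $t$ needed to cover $T$. The following three lemmas are known.

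**Lemma 2.1.** (Mecke's formula, [7]) *If $F$ is measurable and either side converges absolutely, then*

$$E\sum F(z_1,\dots,z_l;N)=\int EF\Big(z_1,\dots,z_l;N+\sum_j\delta_{z_j}\Big)\prod_jp(z_j)\,dz_j,$$

*where the first sum runs over $l$-tuples of distinct atoms of $N$.*

**Lemma 2.2.** (Sudakov and Dudley; see [3]) *For a finite subset $T$ of a Euclidean space, a standard Gaussian vector $g$ and $\eta>0$,*

$$\eta\sqrt{\log\mathcal N(\mathrm{conv}\,T,\eta)}\le C_1E\max_{y\in T}\langle g,y\rangle\le C_2\int_0^\infty\sqrt{\log\mathcal N(T,t)}\,dt,$$

*where $C_1,C_2$ are absolute constants.*

**Lemma 2.3.** (Kolmogorov and Tikhomirov, [6]) *For $0<\varepsilon\le1$, the ball of radius $L$ in $C^\beta(\Lambda)$ is covered by $\exp(C\varepsilon^{-D/\beta})$ sup-norm balls of radius $\varepsilon$, where $C=C(\beta,\Lambda,L)$.*

We also use Hoeffding's lemma, the bounded differences inequality, and Bonami's inequality $\|H\|_q\le(q-1)^{l/2}\|H\|_2$ for $q\ge2$ and polynomials $H$ of degree $l$ in independent symmetric signs [3]. For the standard information inequalities see [14].

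## 3. Main Results for Finite-valued Fields

We use the following conditions, with a constant $L\ge2$.

**A.1** $p$ is measurable and $1/L\le p\le L$.

**A.2** $V$ is a Borel set of volume $n\ge3$, and $I=\{i\in Z^d:Q_i^+\subset V\}$ has at least $n/L$ elements.

**A.3** $\int_{R^d}\rho_k(|z|)dz\le L$.

Large cubes and balls satisfy A.2. The letters $c,C$ denote positive constants which may depend on $d,k,\Lambda,L$ and the smoothness exponents, but not on $n,J,\varepsilon,\delta$, the intensity or the field.

Let $Y$ be a field with values in $\{0,\dots,J-1\}$, $J\ge2$, and put $\mathcal A=\{0,\dots,J-1\}^k$. Its $k$-point law, and the average of that law at scale $\delta$, are

$$P(a:v)=\Pr\{Y(0:v)=a\},\qquad P^\delta(a:v)=\int_{[0,1]^D}P(a:v+\delta w)\,dw .$$

We use the norm $\|G\|=\int_\Lambda\sum_{a\in\mathcal A}|G(a:v)|\,dv$.

**Theorem 3.1.** (Entropy) *Let $\mathcal P_\delta$ be the set of the functions $P^\delta$ arising from all stationary fields with $J$ values. For $\varepsilon,\delta\in(0,1]$,*

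$$\log\mathcal N(\mathcal P_\delta,\varepsilon)\le C\,\frac{J^k}{\varepsilon^2}\,\log^3\frac J\varepsilon\,\log\frac J{\varepsilon\delta}. \tag{3.1}$$

**Theorem 3.2.** (Integrated Error) *Assume A.1–A.3. For each $\delta\in(0,1]$ there is an estimator $\hat P$, not depending on $p$, such that*

$$E\|\hat P-P\|\le C\|P-P^\delta\|+C\Big(\frac{J^k\log^3n\,\log(n/\delta)}n\Big)^{1/4}. \tag{3.2}$$

*In particular, if $\Pr\{Y_z\ne Y_0\}\le L|z|^\alpha$ for some $\alpha>0$, the choice $\delta=n^{-1/\alpha}$ gives*

$$E\|\hat P-P\|\le C(J^k/n)^{1/4}\log n .$$

**Remark.** A kernel estimator with band-width $\delta$ in the lag pays the factor $\delta^{-D}$ in its variance. In (3.2) the resolution enters only through $\log(1/\delta)$.

## 4. Proofs of Theorems 3.1 and 3.2

Let $\mathbb T=(R/Z)^d$, identified with $[-1/2,1/2)^d$. Let $\mathcal G$ be the set of measurable maps $g:\mathbb T\to R^J$ whose values are 0 or coordinate unit vectors. For $g=(g_1,\dots,g_k)\in\mathcal G^k$ put

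$$T[g](v)=\int_{\mathbb T}g_1(u+v_1)\otimes\cdots\otimes g_k(u+v_k)\,du .$$

This lies in the unit ball of $\mathcal H=L^2(\mathbb T^{k-1};R^{\mathcal A})$. Its Fourier coefficient at $(\omega_1,\dots,\omega_{k-1})$ is

$$\hat g_1(\omega_1)\otimes\cdots\otimes\hat g_k(\omega_k),\qquad\omega_k=-(\omega_1+\dots+\omega_{k-1}). \tag{4.1}$$

For an integer $M\ge1$, let $\Pi$ be the orthogonal projection on the frequencies with $|\omega_j|_\infty\le M$ for all $j<k$. Put $\mathcal T=\{\Pi T[g]:g\in\mathcal G^k\}$.

**Lemma 4.1.** *For $0<t\le1$, $\mathcal T$ has a $t$-net of its own elements whose cardinality has logarithm at most $Ct^{-2}\log(2/t)\log(JM/t)$.*

**Proof.** Put $\Omega=\{\omega\in Z^d:|\omega|_\infty\le kM\}$ and $\|g\|_*=\max_{\omega\in\Omega}|\hat g(\omega)|$, where $|\cdot|$ is the Euclidean norm. In (4.1) any $k-1$ frequencies determine the remaining one. Also $\sum_\omega|\hat g(\omega)|^2\le1$ for $g\in\mathcal G$. Replacing one factor at a time and using Parseval's identity, we obtain

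$$\|\Pi T[g]-\Pi T[g']\|_{\mathcal H}\le\sum_{j=1}^k\|g_j-g_j'\|_*. \tag{4.2}$$

We now cover $\mathcal G$ in the seminorm $\|\cdot\|_*$. For $g\in\mathcal G$, the set $\Omega_g=\{\omega\in\Omega:|\hat g(\omega)|>t\}$ has at most $t^{-2}$ elements. Take $m=\lceil32t^{-2}\log(2/t)\rceil$ independent uniform points $U_l\in\mathbb T$, and put

$$\Delta_\omega=\Big|\frac1m\sum_{l=1}^mg(U_l)e^{-2\pi i\omega\cdot U_l}-\hat g(\omega)\Big| .$$

The summands have norm at most 1, whatever $J$ is, so $E\Delta_\omega\le m^{-1/2}\le t/2$. The bounded differences inequality gives $\Pr\{\Delta_\omega>t\}\le e^{-mt^2/8}<t^2$. Hence some choice of the points has $\Delta_\omega\le t$ for all $\omega\in\Omega_g$.

Round each $U_l$ to a point $U_l'$ of a fixed grid of mesh $t/(2\pi dkM)$. This changes each exponential by at most $t$. Assign to $g$ the code $(\Omega_g,(g(U_l),U_l')_{l\le m})$.

If two functions have the same code, their Fourier coefficients differ by at most $4t$ on $\Omega_g$ and by at most $2t$ on $\Omega\setminus\Omega_g$. The number of codes is at most

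$$(\#\Omega+1)^{t^{-2}}\big((J+1)(CM/t)^d\big)^m .$$

Apply (4.2) and replace $t$ by $t/(4k)$. ∎

**Proof of Theorem 3.1.** A fixed dilation of $R^d$ changes $\delta$ and the norm by constant factors. So we may assume $\Lambda+[0,\delta]^D\subset[-1/3,1/3]^D$.

Given $Y$, let $g_1(u)=\dots=g_{k-1}(u)$ be the unit vector with index $Y_u$, for $u\in[-1/2,1/2)^d$. Let $g_k$ equal $g_1$ on $(-1/6,1/6)^d$ and 0 elsewhere. Put $\bar T=ET[g]$. By stationarity,

$$\bar T(v)=3^{-d}P(\cdot:v),\qquad v\in[-1/3,1/3]^D. \tag{4.3}$$

Let $0<\eta\le1$ and $M=\lceil1/(\delta\eta)\rceil$. Write $l_1=\log(2/\eta)$ and $l_2=\log(JM/\eta)$, and let $\mathcal T_0$ be the $\eta$-net of Lemma 4.1. Then

$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal T_0,t)}\,dt\le\eta\sqrt{\log\#\mathcal T_0}+C\sqrt{l_1l_2}\int_\eta^1\frac{dt}t\le C\sqrt{l_1^3l_2}.$$

By Lemma 2.2, $\mathrm{conv}\,\mathcal T_0$ is covered by $\exp(C\eta^{-2}l_1^3l_2)$ balls of radius $\eta$. The function $\Pi\bar T$ lies in the closed convex hull of $\mathcal T$, so it is within $2\eta$ of one of the centers, say $T_0$.

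The averaging map $T\mapsto T^\delta$ is a contraction of $\mathcal H$. On the frequencies removed by $\Pi$, its multiplier has modulus at most $1/(\delta M)\le\eta$. Therefore $\|\bar T^\delta-T_0^\delta\|_{\mathcal H}\le3\eta$. By (4.3) and the Schwarz inequality,

$$\|P^\delta-3^dT_0^\delta\|\le3^{d+1}J^{k/2}\eta .$$

Taking $\eta=3^{-d-1}J^{-k/2}\varepsilon$ proves (3.1). ∎

A *candidate* is a measurable map $G$ from $\Lambda$ to the probability vectors on $\mathcal A$.

**Lemma 4.2.** *Assume A.1–A.3. From any $K$ candidates $G_1,\dots,G_K$ one can select $\hat G$, using the data but not $p$, so that*

$$E\|\hat G-P\|\le C\min_l\|G_l-P\|+C\sqrt{(J^k+\log K)/n}.$$

**Proof.** For measurable $F:\mathcal A\times\Lambda\to[-1,1]$ and $i\in I$ put

$$\xi_i(F)=N(Q_i^+)^{-k}\sum F\big((Y_{z_1},\dots,Y_{z_k}),v\big),\qquad\xi(F)=\frac1{\#I}\sum_{i\in I}\xi_i(F).$$

The first sum runs over tuples of distinct atoms with $z_k\in Q_i$ and $v=(z_j-z_k)_{j<k}\in\Lambda$, and $\xi_i=0$ if there is no such tuple. These atoms lie in $Q_i^+\subset V$. Hence $\xi_i$ is observable and $|\xi_i|\le1$.

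By Lemma 2.1, $E\{\xi(F)\mid Y\}=\int_\Lambda\sum_aF(a,v)\mu(a:v)\,dv$, where

$$\mu(a:v)=\frac1{\#I}\sum_{i\in I}w_i\int_{Q_i}1\{Y(u:v)=a\}\prod_jp(u+v_j)\,du,\qquad w_i=E(N(Q_i^+)+k)^{-k}.$$

We have $c\le w_i\le1$. Thus $q(v)=\sum_a\mu(a:v)$ is non-random, $c\le q\le C$, and $E\mu=qP$.

The indicators at $u$ and $u'$ have covariance at most $P(a:v)\rho_k((|u-u'|-C)_+)$. Since $\rho_k$ is non-increasing, A.2 and A.3 give $\mathrm{Var}\,\mu(a:v)\le CP(a:v)/n$. Consequently

$$E\|\mu-qP\|\le C\sqrt{J^k/n}. \tag{4.4}$$

Given $Y$, the $\xi_i$ with $i$ in one residue class modulo $2A+1$ are independent. By Hoeffding's lemma, and Hölder's inequality over the classes,

$$E\exp\big(t[\xi(F)-E\{\xi(F)\mid Y\}]\big)\le e^{Ct^2/n},\qquad t\in R. \tag{4.5}$$

Let $S$ run over the sets $\{(a,v):G_l(a:v)>G_{l'}(a:v)\}$, and let $G$ run over the candidates. Put

$$F_{S,G}(a,v)=1_S(a,v)-\sum_{a'}1_S(a',v)G(a':v),$$

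$$\Delta(S,G)=E\xi(F_{S,G})=\int_\Lambda q\sum_a1_S\,(P-G)\,dv .$$

There are at most $K^3$ pairs $(S,G)$. By (4.4) and (4.5), $Z=\max_{S,G}|\xi(F_{S,G})-\Delta(S,G)|$ satisfies $EZ\le C\sqrt{(J^k+\log K)/n}$.

Let $\hat G$ minimize $\max_S|\xi(F_{S,G})|$. For any candidate $G$ we then have

$$\max_S|\Delta(S,\hat G)|\le\max_S|\Delta(S,G)|+2Z,\qquad\max_S|\Delta(S,G)|\le\|q(P-G)\|.$$

With $S=\{\hat G>G\}$ it follows that

$$\tfrac12\|q(\hat G-G)\|=\Delta(S,G)-\Delta(S,\hat G)\le2\|q(P-G)\|+2Z .$$

The bounds on $q$ and the triangle inequality finish the proof. ∎

**Proof of Theorem 3.2.** Put $\varepsilon=(n^{-1}J^k\log^3n\,\log(n/\delta))^{1/4}$. If $\varepsilon>1$, any candidate will do. Otherwise $J\le n$ and $\varepsilon\ge n^{-1/4}$. By Theorem 3.1, $\mathcal P_\delta$ has a $2\varepsilon$-net of $K$ of its own elements, with $\log K\le Cn\varepsilon^2$. These elements are candidates, and Lemma 4.2 gives (3.2).

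For the last assertion, note that

$$\sum_a|P(a:v+\delta w)-P(a:v)|\le2\sum_{j<k}\Pr\{Y_{\delta w_j}\ne Y_0\}\le C\delta^\alpha .\qquad∎$$

## 5. Main Results for $f(x:v)$

From now on we assume A.1, A.2 and the following condition.

**B.1** For each $v\in\Lambda$ the points $v_1,\dots,v_k$ are distinct.

Fix $s,\beta>0$. Let $\mathcal F$ be the class of fields which satisfy A.3 and

**B.2** $X$ takes values in $[0,1]$. For $v\in\Lambda$ the vector $X(0:v)$ has a density $f(x:v)$ on $[0,1]^k$, and $\|f(\cdot:v)\|_{C^s}\le L$, $\|f(x:\cdot)\|_{C^\beta}\le L$ for all $v$ and $x$.

Let $\|\cdot\|_1$ be the norm of $L^1([0,1]^k\times\Lambda)$, and define $\gamma_0,\gamma$ by (1.1) and (1.2). The constant $L_0$ below depends only on $d,k,\Lambda$.

**Theorem 5.1.** (Upper Bound) *There is an estimator $\hat f$, not depending on $p$, such that*

$$\sup_{X\in\mathcal F}E\|\hat f-f\|_1\le\begin{cases}Cn^{-\gamma},&\beta\ge D/2,\\ Cn^{-\gamma}(\log n)^{4\gamma},&\beta<D/2.\end{cases}$$

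*In the second case $\gamma=s/(4s+k)$.*

**Theorem 5.2.** (Lower Bound) *If $L\ge L_0$, then every estimator $\hat f$, even one which uses $p$, satisfies*

$$\sup_{X\in\mathcal F}E\|\hat f-f\|_1\ge cn^{-\gamma}.$$

**Theorem 5.3.** (Prescribed Lag) *Let $L\ge L_0$, let $p$ be known, and let $(x^0,v^0)$ be an interior point of $[0,1]^k\times\Lambda$. Then, with constants which may also depend on this point,*

$$cn^{-\gamma_0}\le\inf_{\hat f}\sup_{X\in\mathcal F}E|\hat f-f(x^0:v^0)|\le Cn^{-\gamma_0}.$$

## 6. Proofs of Theorems 5.1–5.3

**Proof of Theorem 5.1.** Let $r=\lceil s\rceil$ and $J=2r\lceil\varepsilon^{-1/s}\rceil$, with $\varepsilon$ chosen below. Divide $[0,1]$ into $J$ equal intervals, and let $Y_z$ be the index of the interval containing $X_z$. Then $Y$ satisfies A.3, and $P(\cdot:v)=\mathcal Bf(\cdot:v)$, where $\mathcal B$ takes the integrals over the $J^k$ product cells.

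For $y\in R^{\mathcal A}$, let $\mathcal Ry$ be the function with cell integrals $y$ which, on each cube of the grid of side $r/J$, is a polynomial of degree less than $r$ in each variable. It exists and is unique. Indeed, a polynomial in one variable of degree less than $r$ with zero integral on $r$ disjoint intervals has $r$ zeros, and the general case is a tensor product of this one.

By scaling, $\int|\mathcal Ry|\le C\sum_a|y_a|$. The operator $\mathcal{RB}$ is thus bounded on $L^1$, and it fixes the piecewise Taylor polynomial of $f(\cdot:v)$, which is within $CJ^{-s}$ of $f(\cdot:v)$. So $\hat f(\cdot:v)=\mathcal R\hat P(\cdot:v)$ satisfies

$$\|\hat f-f\|_1\le C\varepsilon+C\|\hat P-P\|. \tag{6.1}$$

If $\beta\ge D/2$, take $\varepsilon=n^{-\gamma}$. Each function $J^kP(a:\cdot)$ has $C^\beta$ norm at most $L$. By Lemma 2.3, the possible laws $P$ have a $C\varepsilon$-net of $K$ candidates with

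$$J^k+\log K\le CJ^k\varepsilon^{-D/\beta}\le Cn\varepsilon^2 .$$

Lemma 4.2 gives $E\|\hat P-P\|\le C\varepsilon$.

If $\beta<D/2$, take $\varepsilon=(n^{-1}\log^4n)^\gamma$ and $\delta=n^{-1/\min(\beta,1)}$. The set of $v\in\Lambda$ with $v+[0,\delta]^D\not\subset\Lambda$ has volume $O(\delta)$. Using B.2 on its complement, we get $\|P-P^\delta\|\le C/n$. Theorem 3.2 gives

$$E\|\hat P-P\|\le C(J^kn^{-1}\log^4n)^{1/4}\le C\varepsilon .$$

In both cases (6.1) completes the proof. ∎

For the lower bounds we need some preparation. We first construct a finite random object, called a block, and then place independent copies of it in $R^d$. In a block, $k-1$ layers of signs are chosen at random and the last layer follows a multilinear form in them. This device is familiar from the inequalities of Littlewood and of Bohnenblust and Hille.

Let $J\ge1$, let $R$ be an odd positive integer, and let $0<\varepsilon\le1$. Put $\Gamma=\{0,\dots,R-1\}^d$, with addition modulo $R$, and fix an array $\theta:\Gamma^{k-1}\times\mathcal A\to\{-1,0,1\}$.

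A block has cells $(j,y)$, where $1\le j\le k$ is the layer and $y\in\Gamma$. Each cell has a color $a_j(y)\in\{0,\dots,J-1\}$ and a sign $\sigma_j(y)$. All colors, and the signs of the first $k-1$ layers, are independent and uniform. For $y\in\Gamma$ and $e\in\Gamma^{k-1}$ put

$$a(y,e)=(a_1(y+e_1),\dots,a_{k-1}(y+e_{k-1}),a_k(y)),\qquad\sigma(y,e)=\prod_{j<k}\sigma_j(y+e_j),$$

$$H_y=\varepsilon\sum_e\theta(e,a(y,e))\,\sigma(y,e).$$

Given these variables, the signs $\sigma_k(y)$ are independent with means $\sin H_y$.

Write $\sigma_S$ for the product of the signs in a set $S$ of cells, and $E'$ for expectation with $\theta$ and all colors fixed. Then

$$E'\sigma_S=0\quad\text{if }S\ne\emptyset\text{ has at most one cell in each layer and misses some layer.} \tag{6.2}$$

This is clear if $S$ misses layer $k$. Otherwise $S$ misses a layer $j<k$, and reversing all signs in layers $j$ and $k$ preserves the law and reverses $\sigma_S$.

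In the next two lemmas $\theta$ takes only the values $\pm1$, and $\eta=\varepsilon R^{D/2}\le1$.

**Lemma 6.1.** *If $\eta$ is smaller than a constant depending only on $k$, then for all $\theta,y,e$ and all colors,*

$$|E'\{\sigma(y,e)\sigma_k(y)\}-\varepsilon\theta(e,a(y,e))|\le\varepsilon/2 .$$

**Proof.** For $B\subset B_0=\{1,\dots,k-1\}$ put $\tau_B=\prod_{j\in B}\sigma_j(y+e_j)$. Group the terms $e'$ of $H_y$ according to $B=\{j:e'_j=e_j\}$. This gives $H_y=\sum_B\tau_BH^B$, where the $H^B$ are polynomials of degree less than $k$ in the remaining signs, and

$$\|H^B\|_2\le\eta R^{-d\#B/2},\qquad H^{B_0}=\varepsilon\theta(e,a(y,e)).$$

The expectation in the lemma is the imaginary part of $E'\{\tau_{B_0}e^{iH_y}\}$. Expand

$$e^{iH_y}=e^{iH^\emptyset}\prod_{B\ne\emptyset}(\cos H^B+i\tau_B\sin H^B).$$

A term contributes only if the sets $B$ for which the sine is chosen satisfy $\prod\tau_B=\tau_{B_0}$. Choosing $B_0$ alone gives

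$$i\sin H^{B_0}\,E'\Big\{e^{iH^\emptyset}\prod_{B\ne\emptyset,B_0}\cos H^B\Big\}=iH^{B_0}+O(\eta\varepsilon).$$

Every other contributing choice consists of at least two sets, and their union is $B_0$. By the inequalities of Hölder and Bonami, its contribution is $O(\eta^2R^{-D/2})=O(\eta\varepsilon)$. The number of choices and all implied constants depend only on $k$. ∎

**Lemma 6.2.** *Let $E_\theta$ be the average over independent uniform signs $\theta(e,a)$. For all colors and all non-empty sets $S$ of cells,*

$$E_\theta(E'\sigma_S)^2\le4(\#S)^4\varepsilon^2 .$$

**Proof.** Let $y_1,\dots,y_r$ be the cells of $S$ in layer $k$, and let $S'$ be the rest of $S$. If $r=0$ the left side vanishes. Otherwise take an independent copy $\sigma'$ of the signs in the first $k-1$ layers.

For $l\le r$ let $h_l$ be the array with entry $\varepsilon\sigma(y_l,e)$ at $(e,a(y_l,e))$ for each $e$, and 0 elsewhere. Thus $H_{y_l}=\langle\theta,h_l\rangle$ and $|h_l|=\eta$. Define $h_{r+l}$ in the same way from $\sigma'$. Then

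$$E_\theta(E'\sigma_S)^2=E_{\sigma,\sigma'}\{\sigma_{S'}\sigma'_{S'}W\},\qquad W=E_\theta\prod_{l=1}^{2r}\sin\langle\theta,h_l\rangle. \tag{6.3}$$

Let $\zeta_1,\dots,\zeta_{2r}$ be independent uniform signs and $h=\sum_l\zeta_lh_l$. Writing the sines as exponentials gives

$$W=(-1)^rE_\zeta\Big\{\prod_l\zeta_l\prod_{e,a}\cos h(e,a)\Big\}.$$

We have $|\cos x-\exp(-x^2/2)|\le x^4/8$, and $\sum_a|h(e,a)|\le2r\varepsilon$ for each $e$. So the product of cosines differs from $\exp(-|h|^2/2)$ by at most $R^D(2r\varepsilon)^4/8\le2r^4\varepsilon^2$.

Put $C_{ll'}=\langle h_l,h_{l'}\rangle$ and $Q=\sum_{l<l'}\zeta_l\zeta_{l'}C_{ll'}$. Since $|h|^2/2=r\eta^2+Q\ge0$, Taylor's formula gives

$$|\exp(-|h|^2/2)-\exp(-r\eta^2)(1-Q)|\le Q^2/2 .$$

The mean of $(1-Q)\prod_l\zeta_l$ is 0 for $r\ge2$ and $-C_{12}$ for $r=1$. Therefore

$$\big|W-1_{\{r=1\}}\exp(-\eta^2)C_{12}\big|\le2r^4\varepsilon^2+\frac12\sum_{l<l'}C_{ll'}^2. \tag{6.4}$$

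Each $C_{ll'}$ is $\varepsilon^2$ times a sum of monomials in $\sigma,\sigma'$, with at most one monomial for each $e$. These monomials are distinct. This is clear if $l,l'$ belong to different copies. If they belong to the same copy, with cells $y\ne y'$, the monomial determines each pair $\{y+e_j,y'+e_j\}$. Hence it determines $2e_j$, and therefore $e_j$, since $R$ is odd.

It follows that $EC_{ll'}^2\le\varepsilon^4R^D\le\varepsilon^2$ and $|E\{\sigma_{S'}\sigma'_{S'}C_{12}\}|\le\varepsilon^2$. By (6.4), the expression (6.3) is at most $(1+2r^4+r^2)\varepsilon^2$. ∎

We now construct the field. Fix an interior point $v^0$ of $\Lambda$. By B.1 we can choose $0<\ell\le1$ such that $\Lambda$ contains $\{|v-v^0|_\infty\le\ell\}$ and $|v_i-v_j|_\infty\ge2\ell$ for all $v\in\Lambda$, $i\ne j$. Fix two non-zero smooth functions:

- $\varphi$, with compact support in $(0,1/2)^d$ and $0\le\varphi\le1$;
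- $\psi$, with compact support in $(0,1)$, $|\psi|\le1/2$ and $\int\psi=0$.

For $|\tau|\le1$, let $F_\tau$ be the distribution function with density $1+\tau\psi$ on $[0,1]$.

Take an auxiliary Poisson process of intensity 1, and retain the atoms having no other atom within sup-distance $4A+2$. Call them anchors, and let $\lambda>0$ be their intensity. Give each anchor $w$ an independent block, and each cell an independent uniform variable $U_j(y)$ on $[0,1]$. Layer $j$ occupies the cube $w+v_j^0+[0,\ell)^d$. At the point $z=w+v_j^0+(\ell/R)(y+t)$, where $y\in\Gamma$ and $t\in[0,1)^d$, put

$$X_z=\frac1J\Big(a_j(y)+F^{-1}_{\sigma_j(y)\varphi(t)}(U_j(y))\Big).$$

Outside the layers let $X$ equal an independent background field. To obtain it, apply the normal distribution function to a continuous stationary standard Gaussian field whose covariance vanishes for $|z|_\infty\ge\ell$.

The field $X$ is stationary, and its range of dependence is bounded in terms of $A$ and $d$. So A.3 holds when $L\ge L_0$.

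For a permutation $\pi$ of $\{1,\dots,k\}$, $y\in\Gamma^k$ and $a\in\mathcal A$, let $\kappa_\pi(y,a)$ be the mean of $\prod_j\sigma_{\pi(j)}(y_j)$, given that these $k$ cells have colors $a_1,\dots,a_k$. Put $\Psi_a(x)=\prod_j\psi(Jx_j-a_j)$.

**Lemma 6.3.** *For $v\in\Lambda$ the $k$-point density is*

$$f_\theta(x:v)=1+\lambda\sum_{\pi,y,a}\kappa_\pi(y,a)\Psi_a(x)\int_{R^d}\prod_{j=1}^k\varphi\Big(\frac R\ell(u+v_j-v^0_{\pi(j)})-y_j\Big)du. \tag{6.5}$$

*If $L\ge L_0$, all $|\kappa_\pi|\le2\varepsilon$, and $\varepsilon J^s$ and $\varepsilon R^\beta$ are smaller than a suitable constant, then $X\in\mathcal F$.*

**Proof.** The sites $v_1,\dots,v_k$ meet at most one block, and no layer contains two of them. Given the anchors, colors and signs, their values are independent. By (6.2), the joint density given only the anchors is 1 unless the sites meet all $k$ layers of a block. In that case it is $1+\sum_a\kappa_\pi(y,a)\Psi_a(x)\prod_j\varphi(t_j)$, where site $j$ has local coordinate $t_j$ in the cell $(\pi(j),y_j)$. Integrating over the position $-u$ of the anchor gives (6.5).

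For fixed $\pi$, the integrands belonging to different $(y,a)$ have disjoint supports in $(x,u,v)$, and $u$ stays in a set of bounded volume. So the derivatives of $f_\theta-1$ of order $i$ are $O(\varepsilon J^i)$ in $x$ and $O(\varepsilon R^i)$ in $v$. By interpolation, the norms in B.2 are at most $1+C\varepsilon J^s$ and $1+C\varepsilon R^\beta$. ∎

**Proof of Theorem 5.2.** Put $t=n^{-\gamma}$, $\beta'=\max(\beta,D/2)$, $J=\lceil t^{-1/s}\rceil$ and $\varepsilon=c_0t$. Let $R$ be the least odd integer not less than $t^{-1/\beta'}$. Then

$$\max(\varepsilon J^s,\varepsilon R^\beta,\varepsilon R^{D/2})\le Cc_0,\qquad J^kR^D\ge nt^2. \tag{6.6}$$

For small $c_0$, Lemmas 6.1–6.3 apply, and every array of signs $\theta$ gives a field in $\mathcal F$. Give $\theta$ the uniform prior.

*Separation.* Let $\mathcal E$ be the set of pairs $(e,a)$ with $e\in Z^D$, $|e|_\infty\le R/4$ and $a\in\mathcal A$. These index distinct entries of $\theta$, and $\#\mathcal E\ge cJ^kR^D$. They also index the disjoint boxes

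$$B_{e,a}=\{(x,v):Jx-a\in[0,1)^k,\ |R(v-v^0)/\ell-e|_\infty<1/2\}.$$

On these boxes $|v-v^0|_\infty<\ell/2$. If $\pi$ contributes to (6.5) there, the vectors $v^0_{\pi(j)}-v_j^0$ are at mutual sup-distance less than $2\ell$. Their sum is 0, so each has norm less than $2\ell$, and $\pi$ is the identity.

On $B_{e,a}$ the support of $\varphi$ further forces $y_j-y_k=e_j$ in $Z^d$. At least $(R/2)^d$ elements $y\in\Gamma^k$ satisfy this. By Lemma 6.1, on $B_{e,a}$ we therefore have

$$f_\theta-1=\theta(e,a)\,\alpha_\theta(e,a)\,\Psi_a(x)\,\Phi(R(v-v^0)/\ell-e),\qquad\alpha_\theta(e,a)\ge c\varepsilon,$$

where $\Phi(w)=\int\varphi(u)\prod_{j<k}\varphi(u+w_j)\,du\ge0$.

Let $\hat\theta(e,a)$ be the sign of $\int_{B_{e,a}}(\hat f-1)\,\mathrm{sgn}\,\Psi_a$. If it differs from $\theta(e,a)$, then

$$\int_{B_{e,a}}|\hat f-f_\theta|\ge\int_{B_{e,a}}|f_\theta-1|\ge c\varepsilon J^{-k}R^{-D}.$$

Hence the Bayes risk is at least $c\varepsilon\bar p$, where $\bar p$ is the average over $\mathcal E$ of $\Pr\{\hat\theta(e,a)\ne\theta(e,a)\}$.

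*Information.* Reveal $N$, the anchors, the colors, the variables $U_j(y)$ and the background field. Together they are independent of $\theta$. The data are then a function of the signs of the occupied cells, that is, the cells containing an atom of $N$ in $V$. Given $\theta$ and the revealed variables, the signs of different blocks are independent.

In one block, the relative entropy of the occupied signs with respect to uniform signs is at most their $\chi^2$ divergence. By Parseval's identity this equals $\sum_S(E'\sigma_S)^2$, summed over non-empty sets of occupied cells. By Lemma 6.2, its mean over $\theta$ is at most $4\varepsilon^2\nu^42^\nu$, where $\nu$ is the number of observed sites in the block.

Given the anchors, $\nu$ is Poisson with mean at most $kL$, so $E\{\nu^42^\nu\}\le CE\nu$. The means sum over the blocks to at most $Ln$. By (6.6), the mutual information $\mathcal I$ between $\theta$ and the data satisfies

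$$\mathcal I\le Cn\varepsilon^2\le Cc_0^2\,\#\mathcal E .$$

The entries of $\theta$ are independent, so $\mathcal I$ is at least the sum of the informations on single entries. A fair sign that can be guessed with error probability $p'$ requires information at least $2(1/2-p')^2$, by the inequalities of Fano and Pinsker. Thus $2(1/2-\bar p)^2\le Cc_0^2$. For small $c_0$ we get $\bar p\ge1/4$, and the Bayes risk is at least $cn^{-\gamma}$. ∎

**Proof of Theorem 5.3.** Put $t=n^{-\gamma_0}$. For the upper bound we may assume that $n$ is large. Take bounded, compactly supported kernels $K$ on $R^k$ and $W$ on $R^D$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\max(s,\beta)\rceil$. Put $h=t^{1/s}$, $b=t^{1/\beta}$, $K_h=h^{-k}K(\cdot/h)$, $W_b=b^{-D}W(\cdot/b)$ and

$$\hat f=\frac1{\#I}\sum\frac{W_b(v-v^0)\,K_h((X_{z_1},\dots,X_{z_k})-x^0)}{p(z_1)\cdots p(z_k)} .$$

The sum runs over tuples of distinct atoms with $z_k\in\bigcup_{i\in I}Q_i$, and $v$ is their lag. This is the estimator of [10] and [13], with two band-widths and an edge correction.

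By Lemma 2.1 and B.2, the bias is $O(h^s+b^\beta)=O(t)$, and each factor $K_h$ has second moment $O(h^{-k})$. Disjoint pairs of tuples contribute $O(n^{-1}h^{-k})$ to the variance, by A.3. For pairs with a common atom, bound one factor $|W_b|$ by $Cb^{-D}$ and integrate the remaining sites of that tuple over a bounded set. Such pairs contribute $O(n^{-1}h^{-k}b^{-D})=O(t^2)$. This proves the upper bound.

For the lower bound, take $J=\lceil t^{-1/s}\rceil$, $\varepsilon=c_0t$, and let $R$ be the least odd integer not less than $t^{-1/\beta}$. Compare $\theta=0$, for which $f_\theta=1$, with the array $\theta_1$ equal to 1 at $(e,a)=(0,0)$ and 0 elsewhere.

Under $\theta_1$, given the colors, the groups $(\sigma_1(y),\dots,\sigma_k(y))$, $y\in\Gamma$, are independent. A group has probabilities $2^{-k}(1+\sin\varepsilon\prod_j\sigma_j(y))$ if all its colors are 0, and is uniform otherwise. By Lemma 6.3 both fields belong to $\mathcal F$ for small $c_0$, and

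$$f_{\theta_1}(x:v^0)-1=\lambda\ell^d\,\Phi(0)\,\Psi_0(x)\sin\varepsilon .$$

In both fields add a constant modulo 1 to the values in each layer, so as to move a maximum point of $|\Psi_0|$ to $x^0$. Since $\psi$ has compact support in $(0,1)$, the derivative bounds of Lemma 6.3 are preserved. The two values of $f(x^0:v^0)$ now differ by at least $c\varepsilon$.

Reveal the same variables as before. Only groups with all cells occupied and all colors 0 distinguish the two fields, and each contributes at most $\varepsilon^2$ to the relative entropy. The expected number of occupied cells in the $k$th layers is at most $Ln$. Each other cell is independently occupied with probability at most $LR^{-d}$. The relative entropy of the data is therefore at most

$$CnR^{-D}J^{-k}\varepsilon^2\le Cc_0^2 .$$

For small $c_0$, Le Cam's two-point inequality gives the lower bound $ct$. ∎

**Remark. I.** The power $1/4$ in (3.2) cannot be increased. A larger power, inserted in the proof of Theorem 5.1, would contradict Theorem 5.2. For $\beta<D/2$ the two theorems differ by a factor smaller than $\log n$, and we have not determined the exact power of the logarithm.

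**II.** The estimator of Theorem 5.1 uses $s,\beta,L$ and searches an exponentially large net. We do not know whether the same rate can be reached in polynomial time for general $k$.
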